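\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which functions are conjugates of bivariate piecewise linear-quadratic functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjugates of bivariate PLQ functions}
\institute{}
\maketitle

\begin{abstract}
The conjugate of a nonconvex piecewise linear-quadratic (PLQ) function is made of quadratic pieces that may meet along curves. We determine exactly which bivariate functions arise in this way. The conjugates of PLQ functions over polytopes are all the Lipschitz convex piecewise quadratic functions. For unbounded domains there is a single obstruction: two strictly convex pieces may not meet along an unbounded parabolic arc.

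The main step shows that every bivariate convex piecewise quadratic function of size $N$ is the maximum of $O(N^2)$ convex PLQ functions of constant size. This bound is sharp. The dimension is also sharp: we give a Lipschitz convex piecewise quadratic function of three variables that is not a finite maximum of convex PLQ functions.
\end{abstract}

\section{Introduction}
Computing convex transforms exactly requires a class of functions that is large enough to hold the output. For convex input, piecewise linear-quadratic (PLQ) functions form such a class. Conjugation is a bijection of the convex PLQ functions~\cite[Theorem 11.14]{RW}, and it can be computed in linear time in one variable~\cite{LBT} and in two~\cite{GL,HL}.

For nonconvex bivariate input, the output leaves that class. Locatelli~\cite{Loc} described the convex envelope of a bilinear term over a polytope, and G\"o\ss{} et al.~\cite{GKKK} extended the description to nonconvex polygons. Kumar and Lucet~\cite{KuL} conjugated the resulting rational pieces. They obtained subdivisions with parabolic edges, and expected the same kind of subdivision for the conjugate of a whole PLQ function. Karmarkar and Lucet~\cite{KaL} continued that program, and describe the conjugate as piecewise quadratic on a parabolic subdivision.

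Those works give properties of the output. We ask the converse question: \emph{given a convex function $g$ made of finitely many quadratic pieces, is there a PLQ function $f$ with $f^*=g$?} The function $g^*$ is usually not PLQ. Any solution $f$ lies above $g^*$ and touches it on prescribed sets with curved boundaries. Each of those sets must therefore be enlarged to a union of polyhedra on which its quadratic formula stays above $g^*$. The difficulty comes from cusps, tangencies and unbounded edges, where there is no room for approximation.

We answer the question completely in two variables. Over polytopes, which is the setting of~\cite{KuL}, every Lipschitz convex piecewise quadratic function occurs (Theorem~\ref{t:polytope}). In particular ellipses and hyperbolas occur as edges, so parabolic subdivisions do not suffice for arbitrary PLQ input. Over unbounded domains, the only obstruction is a parabola going to infinity between two strictly convex pieces (Theorem~\ref{t:range}). Both results rest on a representation of $g$ as a maximum of convex PLQ functions, with an optimal number of terms up to a constant factor (Theorem~\ref{t:max} and Proposition~\ref{p:lower}). In three variables that representation may not exist (Theorem~\ref{t:three}).

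The closest representation results we know concern other classes or other building blocks. Sun~\cite{Sun} and Cui et al.~\cite{CCHP} describe functions whose pieces are polyhedral. Hempel et al.~\cite{HGL} solve an inverse parametric programming problem for piecewise affine maps. The Pierce--Birkhoff problem allows curved pieces and asks for a max-min of polynomials. It has a positive answer in two variables by Mah\'e~\cite{Mahe}, and a negative one in general by Lai, Lim and Ren~\cite{LLR}. Like Mah\'e, we slice the plane by vertical lines, but our building blocks must be convex, PLQ, and below $g$ on the whole plane.

Section~\ref{s:pre} collects necessary conditions. Section~\ref{s:max} builds the representation as a maximum, and Section~\ref{s:range} turns it into a single PLQ function. Section~\ref{s:three} treats higher dimensions, and Section~\ref{s:conc} lists remaining questions.

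\section{Preliminaries and notations}\label{s:pre}
A \emph{quadratic} is a polynomial of degree at most two. Polyhedra are closed and convex, a polytope is a bounded polyhedron, and a \emph{piecewise polyhedral} set is a finite union of polyhedra. We write $I_P$ for the indicator function of $P$, $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and $f^*(s)=\sup_x[\ip{s}{x}-f(x)]$. The \emph{cells} of a finite set of lines in $\R^2$ are the connected components of the complement of their union.

A proper function $f:\R^n\to\R\cup\{+\infty\}$ is \emph{PLQ} if $\dom f$ is a finite union of polyhedra on each of which $f$ is a quadratic. It is then continuous on its domain. A proper function $g$ is \emph{piecewise quadratic} (PQ) if $\dom g$ is a polyhedron, $g$ is continuous on it, and there are quadratics $q_1,\dots,q_m$ with $g(s)\in\{q_1(s),\dots,q_m(s)\}$ for all $s\in\dom g$.

An \emph{elementary function} is a function $(u+I_P)^*$, where $u$ is a convex quadratic and $P$ a nonempty polyhedron. It is convex and PLQ by~\cite[Theorem 11.14]{RW}. We also use functions
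\begin{equation}\label{e:F}
F=\min_{1\le k\le K}\,(u_k+I_{P_k}),
\end{equation}
with arbitrary quadratics $u_k$ and possibly overlapping nonempty polyhedra $P_k$. Every PLQ function has the form~\eqref{e:F}. Every finite maximum of convex PLQ functions $h_j$ is the conjugate of such a function, namely $\min_j h_j^*$.

The first lemma is the usual reduction of a quadratic program to the faces on which it is convex.

\begin{lemma}[Necessity]\label{l:nec}
If $F$ is as in~\eqref{e:F} and $F^*$ is proper, then $F^*$ is a finite maximum of elementary functions. In particular it is convex and PQ.
\end{lemma}
\begin{proof}
It suffices to treat one term $u+I_P$, by induction on $\dim P$. If $u$ is convex on the affine hull of $P$, compose it with the projection onto that hull. Otherwise $u$ is strictly concave in some direction $d$ parallel to the hull. As $F^*$ is proper, $P$ contains no ray of direction $\pm d$. Hence $P$ is a union of bounded segments parallel to $d$ with endpoints in its relative boundary. On each segment $\ip{s}{\cdot}-u$ is largest at an endpoint, so $P$ may be replaced by its facets. \qed
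\end{proof}

Let $g$ be convex and PQ, with $\inte\dom g\ne\emptyset$. The \emph{region} of a quadratic $q$ is $R_q=\cl\inte\{g=q\}$, and $q$ is a \emph{piece} if $R_q\neq\emptyset$. Pieces are convex, and their regions cover $\dom g$. For a piece $q$ put
\[
T_bq=q(b)+\ip{\nabla q(b)}{\cdot-b},\qquad G_q=\{b: T_bq\le g\},\qquad K_q=\nabla q(R_q).
\]
The set $G_q$ is closed, $R_q\subset G_q\subset\{g\ge q\}$, and $g^*=q^*$ on $K_q$. If $q$ is strictly convex, then $\nabla q$ is an affine bijection, $K_q$ is the closure of an open set, and
\begin{equation}\label{e:G}
\nabla q(G_q)=\{g^*\le q^*\}.
\end{equation}
In that case $g^*\ge\ip{a}{\cdot}-q(a)$ for $a\in R_q$, and the right side is the tangent plane of $q^*$ at $\nabla q(a)$. So there is $\kappa>0$ such that every strictly convex piece satisfies
\begin{equation}\label{e:dist}
g^*(x)\ge q^*(x)-\kappa\dist(x,K_q)^2\qquad\text{for all }x.
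\end{equation}

\begin{lemma}[Contact]\label{l:contact}
Let $g=F^*$ with $F$ as in~\eqref{e:F}, and let $q$ be a strictly convex piece of $g$. The full-dimensional $P_k$ with $u_k=q^*$ cover $K_q$ and lie in $\nabla q(G_q)$.
\end{lemma}
\begin{proof}
The second claim follows from $F\ge g^*$ and~\eqref{e:G}. Let $s\in\inte\{g=q\}$. Since $s\in\inte\dom g$, the function $g^*-\ip{s}{\cdot}$ has bounded level sets. So the larger lower semicontinuous function $F-\ip{s}{\cdot}$ attains its infimum $-g(s)$ at some $x$. Then $g^*(x)\le F(x)=\ip{s}{x}-g(s)$, which gives $x=\nabla q(s)$ and $F(x)=q^*(x)$.

Thus the sets $P_k\cap\{u_k=q^*\}$ cover an open set whose closure is $K_q$. Those not listed in the statement are nowhere dense, so the listed ones cover $K_q$. \qed
\end{proof}

To produce Lipschitz examples we use a \emph{truncation}. Let $g_0:\R^n\to\R$ be convex and PQ. For large $\Lambda$, the function $L(s)=\Lambda(\|s\|_\infty-4)$ is smaller than $g_0$ when $\|s\|_\infty\le3$, and larger when $\|s\|_\infty=5$. Set $g=\max(g_0,L)$ on $[-5,5]^n$ and $g=L$ elsewhere. Then $g$ is convex, Lipschitz and PQ, and $g=g_0$ on $[-3,3]^n$.

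When $n=2$, the boundaries of the regions split into finitely many disjoint \emph{vertices} and \emph{edges}. An edge is a relatively open connected subset of a line (a \emph{straight} edge) or of a nondegenerate conic (a \emph{curved} edge), and its endpoints are vertices. The components of the rest of $\dom g$ are the \emph{faces}. Each face carries one piece. The \emph{size} $N$ of $g$ is the number of vertices, edges and faces. The two pieces adjacent to a curved edge $e$ are distinct. Their difference $p_e$ is therefore an equation of the conic, and $\nabla p_e\ne0$ on $e$.

\section{Maxima of elementary functions}\label{s:max}
In this section $g$ is a bivariate convex PQ function of size $N$ with $\inte\dom g\neq\emptyset$. We cover the region of each strictly convex piece $q$ by polyhedra contained in $G_q$, starting with its edges.

Fix such a piece. After a linear change of variables and the addition of an affine function, $q(s)=|s|^2/2$. After a rotation, no straight edge and no asymptote of an edge is vertical. Add as vertices the points of curved edges with a horizontal or vertical tangent. Every edge is now a graph over an open interval whose finite endpoints are abscissas of vertices, and the slope of a curved edge never vanishes. We take $p_e$ to be the piece above $e$ minus the piece below $e$.

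Let $\mathcal L$ consist of the vertical lines through the vertices, the lines containing straight edges, and those sets $\{\partial_1p_e=0\}$ and $\{\partial_2p_e=0\}$, for $e$ curved, that are lines. It has $O(N)$ members.

\begin{proposition}[Edges]\label{p:edge}
Let $\Gamma$ be an open subarc of a curved edge of $R_q$ that meets no line of $\mathcal L$. Let $C$ be the cell containing $\Gamma$, let $I$ and $J$ be the projections of $\Gamma$ on the two axes, and put $\Omega=C\cap(I\times J)$. Then $\cl\Omega\subset G_q$.
\end{proposition}
\begin{proof}
By reflection, assume that $\Gamma$ is the graph of an increasing function $\gamma:I\to J$. The set $\Omega$ is open and convex, contains $\Gamma$, and lies in $\inte\dom g$. Let $Q=\{v:v_1\le0\le v_2\}$.

\textbf{Step 1 (Edges meeting $\Omega$).} Such an edge $e$ is curved. Since $I$ contains no abscissa of a vertex, $e$ is the graph of a function $\gamma_e$ defined on all of $I$. We claim that $\gamma_e$ is increasing. Otherwise it is decreasing and $e$ is disjoint from $\Gamma$. Take $s\in e\cap\Omega$, and $t\in I$ with $\gamma(t)=s_2$. Then $\gamma_e-\gamma$ has opposite signs at $s_1$ and at $t$, so $e$ meets $\Gamma$, a contradiction.

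Convexity of $g$ along vertical lines gives $\partial_2p_e\ge0$ on $e$. The vector $\nabla p_e$ is a nonzero normal to $e$, so $\partial_1p_e<0<\partial_2p_e$ on $e$. By the choice of $\mathcal L$, these inequalities hold throughout $C$.

\textbf{Step 2 (Gradients).} Let $s\in\Omega$ lie on no edge, and put $v(s)=\nabla g(s)-\nabla q(s)$. Suppose $s$ is above $\Gamma$. Following the vertical segment from $\Gamma$ to $s$ shows that the piece at $s$ is $q$ plus a sum of polynomials $p_e$ from Step~1. Hence $v(s)\in Q$. If $s$ is below $\Gamma$, the sum is subtracted, and $v(s)\in-Q$. Integrating along vertical segments from $\Gamma$, and using continuity, we get $g\ge q$ on $\cl\Omega$.

\textbf{Step 3 (Tangent planes).} Let $s\in\R^2$ be arbitrary, and let $a$ be its projection onto $\cl\Omega$. Since $T_bq(s)=q(s)-|s-b|^2/2$, we have $T_bq(s)\le T_aq(s)$ for all $b\in\cl\Omega$. It remains to prove $T_aq(s)\le g(s)$. This is clear if $a\in\cl\Gamma\subset R_q$.

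Otherwise put $\delta=\dist(a,\Gamma)/2>0$. Write $a=\lim a^k$, where the points $a^k\in\Omega$ lie in a single face and on one side of $\Gamma$. Assume they lie above $\Gamma$; in the other case replace $Q$ by $-Q$. Then $v(a^k)$ tends to some $v\in Q$, and $\nabla q(a)+v\in\partial g(a)$.

As $a^k\in I\times J$, the arc $\Gamma$ has a point directly below $a^k$ and a point directly to its right. By convexity and passage to the limit, $a-(0,\delta)$ and $a+(\delta,0)$ belong to $\cl\Omega$. The normal vector $s-a$ therefore lies in $Q$, so $\ip{v}{s-a}\ge0$. Consequently
\[
g(s)\ge g(a)+\ip{\nabla q(a)+v}{s-a}\ge T_aq(s),
\]
as required. \qed
\end{proof}

We call \emph{trapezoid} any polyhedron of $\R^2$ defined by at most four inequalities.

\begin{corollary}[Regions]\label{c:region}
If $R_q$ has $N_q$ edges, then it is covered by $O(N(N_q+1))$ trapezoids contained in $G_q$.
\end{corollary}
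\begin{proof}
Cut each curved edge of $R_q$ where it meets a line of $\mathcal L$, where its tangent is parallel to such a line, and at one more point. This gives $O(NN_q)$ arcs. Each arc $\Gamma$ has a finite endpoint $a$. Orient it away from $a$, and let $T$ be the closed convex cone generated by its tangent vectors. Define a trapezoid $\Delta_\Gamma\supset\Gamma$ by
\[
\Delta_\Gamma=\begin{cases}
(a+T)\cap(a'-T)&\text{if $\Gamma$ has a second endpoint $a'$,}\\
a+T&\text{if $\Gamma$ is unbounded and parabolic,}\\
(a+T)\cap H&\text{if $\Gamma$ is unbounded and hyperbolic,}
\end{cases}
\]
where $H\supset\Gamma$ is the closed half-plane bounded by the asymptote of $\Gamma$.

An affine function $\ell$ that is nonnegative and monotone along $\Gamma$ is nonnegative on $\Delta_\Gamma$. Indeed, if it is nondecreasing, then $\ell\ge\ell(a)$ on $a+T$. If it is nonincreasing and $a'$ exists, then $\ell\ge\ell(a')$ on $a'-T$. In the remaining case $\ell$ is nonincreasing and bounded along an unbounded arc. For a parabola, $\ell$ is then constant. For a hyperbola, $\ell$ equals its limit $c\ge0$ on the asymptote, and $\ell\ge c$ on $H$.

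The set $\cl\Omega$ of Proposition~\ref{p:edge} is defined by inequalities $\ell\ge0$ of this kind. Hence $\Delta_\Gamma\subset G_q$. For a straight edge $\Gamma$ put $\Delta_\Gamma=\cl\Gamma$.

Now take the vertical decomposition of $R_q$ (see~\cite[Chapter 6]{BCKO}): from every vertex and cut point, draw vertical segments or rays inside $R_q$ until they reach its boundary. This gives $O(N(N_q+1))$ parts. Each lies over an interval, between a lower arc and an upper arc, either of which may be absent. Over that interval, replace the upper arc $\Gamma$ by the upper boundary of $\Delta_\Gamma$, and the lower arc $\Gamma'$ by the lower boundary of $\Delta_{\Gamma'}$; these boundaries may be infinite. The enlarged part lies in $\Delta_{\Gamma'}\cup R_q\cup\Delta_\Gamma\subset G_q$, and its closure is a union of $O(1)$ trapezoids. \qed
\end{proof}

Let $S_q$ be the image under $\nabla q$ of the union of these trapezoids. It is piecewise polyhedral, and by~\eqref{e:G},
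\begin{equation}\label{e:S}
K_q\subset S_q\subset\{g^*\le q^*\}.
\end{equation}
The other pieces, and the domain, only need sets of dimension at most one.

\begin{lemma}[Singular pieces]\label{l:Y}
There is a union $Y$ of $O(N)$ polyhedra of dimension at most one, on each of which $g^*$ is a convex quadratic, with the following property. If $f\ge g^*$, with equality on $Y$ and on $K_q$ for every strictly convex piece $q$, then $f^*=g$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a face whose piece $q$ is not strictly convex. Then $\nabla q(\Phi)$ is a connected subset of the point or line $\nabla q(\R^2)$, on which $q^*$ is a quadratic. We have $g^*=q^*$ on $\nabla q(\Phi)$. This extends to its closure, since a closed convex function is continuous along segments. Put $\cl\nabla q(\Phi)$ in $Y$.

For each edge in the boundary of $\dom g$, choose a point $a$ on it, a subgradient $x_0\in\partial g(a)$ (the gradient of the adjacent piece), and the outer normal $\nu$. The ray $x_0+\R_+\nu$ lies in $\partial g(a)$, so $g^*=\ip{a}{\cdot}-g(a)$ on it. Put this ray in $Y$.

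For $f$ as stated we have $f^*\le g$. We also have $f^*\ge T_bq$ whenever $b$ lies in a face carrying $q$, and by continuity in $b$ whenever $b\in R_q$. Hence $f^*=g$ on $\dom g$. Finally each ray gives $f^*(s)\ge g(a)+\ip{s-a}{x_0+t\nu}$ for all $t\ge0$, so $f^*=+\infty$ outside $\dom g$. \qed
\end{proof}

Apply Lemma~\ref{l:Y} to the minimum of $g^*+I_Y$ and of the functions $q^*+I_{S_q}$. Since $\sum_q(N_q+1)=O(N)$, Corollary~\ref{c:region} yields the following.

\begin{theorem}[Maximum representation]\label{t:max}
Every bivariate convex PQ function $g$ of size $N$ with $\inte\dom g\ne\emptyset$ can be written
\[
g=\max_{1\le k\le K}(u_k+I_{P_k})^*,\qquad K=O(N^2),
\]
where the $u_k$ are convex quadratics and the $P_k$ are trapezoids.
\end{theorem}

The bound cannot be improved, even with nonconvex quadratics and polyhedra having any number of sides.

\begin{proposition}[Lower bound]\label{p:lower}
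For each $m\ge3$ there is a bivariate Lipschitz convex PQ function $g$ of size $O(m)$ such that $g=F^*$, with $F$ as in~\eqref{e:F}, implies $K\ge m^2/2$.
\end{proposition}
\begin{proof}
Take distinct points $z_1,\dots,z_m$ on the unit circle. In a triangle formed by three of them, the diameter from the vertex of largest angle enters the interior, because the other two angles are acute. So for small $\delta>0$, each such triangle has one of the points $c_j=(1-\delta)z_j$ in its interior. Choose $1<t_1<\dots<t_m<2$ so close to $1$ that this remains true when the triangles are scaled by any $t_i$.

Choose $\rho>0$ such that the squares $\|s-c_j\|_\infty\le\rho$ are disjoint and lie in the open unit disc. Let $0<\eta<\rho^2/(4m)$, and let $g$ be the truncation of
\[
2|s|^2-\sum_{j=1}^m\big(\rho-\|s-c_j\|_\infty\big)_+^2+\eta\sum_{i=1}^m\big(|s|^2-t_i^2\big)_+ .
\]
Near the $j$th square, the first two terms form the maximum of the four convex functions $2|s|^2-(\rho\pm(s-c_j)_l)_+^2$, $l=1,2$. So the displayed function is convex. The edges of $g$ come from $m$ circles, $m$ squares with their diagonals, and $O(1)$ arcs added by truncation. Its size is thus $O(m)$.

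The region of the piece $q_i=2|s|^2+\eta\sum_{l\le i}(|s|^2-t_l^2)$ contains $t_iz_1,\dots,t_iz_m$. Moreover $q_i(c_j)\ge2|c_j|^2-4m\eta>g(c_j)$, so $G_{q_i}$ contains no $c_j$. A convex subset of $G_{q_i}$ therefore contains at most two of the points $t_iz_j$. By Lemma~\ref{l:contact}, at least $m/2$ indices $k$ have $u_k=q_i^*$. Summing over $i$ gives the bound. \qed
\end{proof}

\section{Conjugates of PLQ functions}\label{s:range}
The sets $S_q$ may overlap, and the minimum of two quadratics is in general not PLQ. We now remove the overlaps. Call \emph{parabolic end} of $g$ an unbounded curved edge that lies on a parabola and whose two adjacent pieces are both strictly convex.

We use the nested wedges $W_M=\{s:s_1\ge M,\ s_2\ge Ms_1\}$, $M\ge1$. They have three elementary properties.
\begin{itemize}
\item[(W1)] A nonzero affine function has no zero on $W_M$ for large $M$. So a polyhedron that meets every $W_M$ contains one of them.
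\item[(W2)] An edge meets every $W_M$ exactly when it contains a tail $\{s_2=\gamma(s_1),\ s_1\ge c\}$, where $\gamma$ is a strictly convex quadratic. Indeed, on no other end of a line or conic do both $s_1$ and $s_2/s_1$ tend to $+\infty$.
\item[(W3)] If a set meets every $W_M$, so does its image under any map $s\mapsto(\lambda s_1+\delta,s_2+\alpha)$ with $\lambda>0$.
\end{itemize}
In the next two statements, $g$ is as in Section~\ref{s:max} and has no parabolic end.

\begin{proposition}[Separation]\label{p:sep}
If $q\ne r$ are strictly convex pieces, there is a finite set of lines none of whose cells meets both $K_q$ and $K_r$.
\end{proposition}
\begin{proof}
Start with the lines defining the polyhedra of $S_q$ and $S_r$. It suffices to subdivide each cell $C$ that meets both $K_q$ and $K_r$. For such a cell, $\cl C\subset S_q\cap S_r$. With $p=r^*-q^*$, relations~\eqref{e:dist} and~\eqref{e:S} give
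\begin{equation}\label{e:two}
-\kappa\dist(x,K_q)^2\le p(x)\le\kappa\dist(x,K_r)^2\qquad(x\in\cl C).
\end{equation}
Recall that $K_q$ and $K_r$ are closures of open sets. So $p$ takes both signs on any open convex subset of $C$ that meets both of them, and such a subset meets $Z=\{p=0\}$. If $Z$ lies in finitely many lines, we add those lines and are done.

Otherwise $Z$ is a nondegenerate conic. At a point of $K_q\cap K_r\cap\cl C$, \eqref{e:two} would force $p=0$ and $\nabla p=0$, which is impossible. So the closed sets $K_q\cap\cl C$ and $K_r\cap\cl C$ are disjoint, and within any box a fine grid separates them.

It remains to find, for each unbounded end of $Z$, a polyhedron $V$ that has a tail of that end in its interior and such that $V\cap C$ misses $K_q$ or $K_r$. We then add the lines defining these polyhedra, and a fine grid on a box containing the rest of $Z$. An ellipse has no such end, which leaves two cases.

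\textbf{Case 1 (Hyperbola).} Exchanging $q$ and $r$ if needed, choose affine coordinates $(\xi,\zeta)$ in which $p=c(\xi\zeta-1)$ with $c>0$, and $\xi\to+\infty$ along the end. For $M$ large and $\varepsilon$ small, the interior of $V=\{\xi\ge M,\ 0\le\zeta\le\varepsilon\}$ meets none of the initial lines. So either $V$ misses $C$ or $V\subset\cl C$. In the latter case let $(\xi,\zeta)\in K_r\cap V$. Applying~\eqref{e:two} at $(\xi,\varepsilon)$ bounds $c(\xi\varepsilon-1)$ by a constant. After increasing $M$, the set $V$ misses $K_r$.

\textbf{Case 2 (Parabola).} Normalize $q=|s|^2/2$. After an orthogonal change of variables, $p=\alpha(x_2-\gamma(x_1))$ with $\gamma$ a strictly convex quadratic, and $x_1\to+\infty$ along the end. If some $W_M$ misses $K_q$ or $K_r$, take $V=W_M$. Suppose instead that both sets meet every $W_M$. The map $\nabla r^*(x)=x+\nabla p(x)$ has the form in (W3), so $R_q=K_q$ and $R_r=\nabla r^*(K_r)$ meet every $W_M$.

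Take $M$ so large that $W_M$ contains no vertex and meets only edges of the kind described in (W2). Then $W_M\subset\inte\dom g$. Both regions meet the interior of $W_M$, so neither contains $W_M$, and each is adjacent to one of those edges. For large $t$ the ray $\{t\}\times[Mt,+\infty)$ crosses all those edges and no others. It therefore visits a face carrying $q$ and a face carrying $r$.

Crossing an edge $s_2=\gamma_e(s_1)$ upwards adds $\alpha_e(s_2-\gamma_e(s_1))$ to the piece, and $\alpha_e>0$ by convexity of $g$. The Hessians thus decrease along the ray, in the semidefinite order. Consider the higher of the two faces. The piece just below it is also strictly convex, so the edge between them is a parabolic end. This is a contradiction. \qed
\end{proof}

\begin{lemma}[Continuity]\label{l:cont}
There are piecewise polyhedral sets $A_q$, indexed by the strictly convex pieces, such that $K_q\subset A_q\subset S_q$, $q^*=r^*$ on $A_q\cap A_r$, and $q^*=g^*$ on $A_q\cap Y$.
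\end{lemma}
\begin{proof}
Take the lines defining all the sets $S_q$, and the lines of Proposition~\ref{p:sep} for all pairs. Let $B_q$ be the union of the closures of the cells that meet $K_q$. Then $K_q\subset B_q\subset S_q$, and $B_q\cap B_r$ has dimension at most one for $q\ne r$. Hence
\[
\{x\in B_q\cap Y:q^*(x)>g^*(x)\}\ \cup\ \bigcup_{r\ne q}\{x\in B_q\cap B_r:q^*(x)>r^*(x)\}
\]
is a finite union of points and relatively open intervals $\sigma$. By~\eqref{e:S}, we can choose them so that on each, $q^*-g^*$ is bounded below by a quadratic that is positive there.

Each of the points is outside $K_q$, and so is a small open square around it. For an interval $\sigma$, let $d(x)$ be the smaller of $1$ and the distance from $x\in\sigma$ to the endpoints of $\sigma$. A quadratic that is positive on $\sigma$ is at least a positive multiple of $d^2$. By~\eqref{e:dist}, there is $c>0$ with $\dist(x,K_q)\ge c\,d(x)$ on $\sigma$. With $\nu$ a unit normal to $\sigma$, the set $\{x+t\nu:x\in\sigma,\ |t|<c\,d(x)\}$ therefore misses $K_q$. It contains $\sigma$ and is defined by finitely many strict affine inequalities.

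Remove all these open sets from $B_q$ to obtain $A_q$. On $A_q\cap A_r$ neither of $q^*$ and $r^*$ exceeds the other. On $A_q\cap Y$ we have $q^*\le g^*$, and~\eqref{e:S} gives equality. \qed
\end{proof}

\begin{theorem}[Range of the conjugate]\label{t:range}
A proper function $g$ on $\R^2$ is the conjugate of a PLQ function if and only if it is convex and PQ and has no parabolic end.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:nec} we may assume that $g$ is convex and PQ. If $\dom g$ lies in a line, then there is no parabolic end, $g$ is itself PLQ, and $f=g^*$ works. So assume $\inte\dom g\ne\emptyset$.

If $g$ has no parabolic end, set $f=q^*$ on each $A_q$, $f=g^*$ on $Y$, and $f=+\infty$ elsewhere. By Lemma~\ref{l:cont} this defines a PLQ function. By~\eqref{e:S} and Lemma~\ref{l:Y}, $f^*=g$.

Conversely, suppose that $g=f^*$ with $f$ PLQ, and that a parabolic end separates $q$ from $r$. Normalize so that $q=|s|^2/2$ and the edge contains a tail as in (W2). Then $r-q=\alpha(s_2-\gamma(s_1))$, so $\nabla q$ and $\nabla r$ have the form in (W3). Hence $K_q$ and $K_r$ meet every $W_M$. By Lemma~\ref{l:contact}, some polyhedron on which $f=q^*$ meets every $W_M$, and likewise for $r^*$. By (W1), $q^*=r^*$ on some $W_M$, which contradicts $q\ne r$. \qed
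\end{proof}

\begin{example}
The function $\max(|s|^2,\ |s|^2+s_1^2-s_2)$ is the maximum of two convex quadratics, but it is not the conjugate of any PLQ function.
\end{example}

For bounded domains the obstruction disappears, and the domain of $f$ can be made convex.

\begin{theorem}[Polytopes]\label{t:polytope}
A function $g$ on $\R^2$ is the conjugate of a PLQ function whose domain is a polytope if and only if $g$ is finite, convex, Lipschitz and PQ.
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{l:nec} and compactness of the domain. Conversely, the strictly convex pieces of a Lipschitz function have bounded regions. So Theorem~\ref{t:range} gives a PLQ function $f_0$ with $f_0^*=g$. The set $S=\dom f_0\subset\dom g^*$ is compact. Hence $g^*$ is the convex hull of $f_0$, and its domain is the polytope $X=\operatorname{conv}S$. We extend $f_0$ to $X$.

\textbf{Step 1 (Extension).} Triangulate $X$ so that each polytope in the description of $f_0$ is a union of simplices. Use quadratic Lagrange interpolation at the vertices and edge midpoints, with the values of $f_0$ at nodes in $S$ and the value $0$ at other nodes. This gives a PLQ function $f_1$ on $X$ that equals $f_0$ on $S$. Let $\Lambda_1$ be a Lipschitz constant for $f_1$.

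\textbf{Step 2 ($g^*$ is Lipschitz on $X$).} This is trivial if $X$ is a point. Let $E$ be a side of $X$, or $X$ itself if it is a segment. On $E$, the function $g^*$ is the convex hull of the restriction of $f_0$ to $S\cap E$. Each endpoint $w$ of $E$ lies in $S$ and satisfies $g^*(w)=f_0(w)$, and $f_0(w)-\Lambda_1|\cdot-w|$ is an affine minorant along $E$. So the slopes of $g^*$ along $E$ lie in $[-\Lambda_1,\Lambda_1]$. This settles the case of a segment.

Now let $X$ be two-dimensional and $\bar x\in E$. There is an affine $\ell$ with $|\nabla\ell|\le\Lambda_1$, $\ell(\bar x)=g^*(\bar x)$, and $\ell\le f_0$ on $S\cap E$. Let $h$ be an affine function that vanishes on $E$ and is positive on $X\setminus E$. There is a constant $c$ with $\dist(x,S\cap E)\le c\,h(x)$ on $S$. For the polytopes of $S$ that meet $E$ this is Hoffman's error bound~\cite{Hof}, and for the others it follows from compactness. Consequently $\ell-2\Lambda_1c\,h\le f_0$ on $S$.

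Thus $g^*$ has, at every boundary point of $X$, a subgradient of norm at most some constant $\Lambda_2$. By convexity, its slopes along every chord of $X$ lie in $[-\Lambda_2,\Lambda_2]$.

\textbf{Step 3 (Penalty).} Let $\Lambda_2$ be a Lipschitz constant for $g^*$ on $X$. Let $d_S$ be the distance to $S$ in the norm $\|\cdot\|_1$, which is piecewise affine. Put $f=f_1+(\Lambda_1+\Lambda_2)d_S$ on $X$. If $\bar x\in S$ is nearest to $x\in X$ in that norm, then
\[
f(x)\ge f_0(\bar x)+\Lambda_2|x-\bar x|\ge g^*(\bar x)+\Lambda_2|x-\bar x|\ge g^*(x).
\]
So $f$ is PLQ and $g^*\le f\le f_0$, which gives $f^*=g$. \qed
\end{proof}

\begin{corollary}[Biconjugates]
A proper closed convex function on $\R^2$ is the convex envelope of a PLQ function over a polytope if and only if its domain is bounded and its conjugate is PQ.
\end{corollary}
\begin{proof}
Such a function has a bounded domain exactly when its conjugate is finite and Lipschitz. \qed
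\end{proof}

\begin{corollary}[Two-parameter programs]
Let $F$ be PLQ over a polytope of $\R^d$, for any $d$, and let $A:\R^d\to\R^2$ be linear. Then $s\mapsto\max_x[\ip{s}{Ax}-F(x)]$ is the conjugate of a bivariate PLQ function over a polytope.
\end{corollary}
\begin{proof}
This function is $F^*(A^Ts)$. It is convex and Lipschitz, and it is PQ by Lemma~\ref{l:nec}. \qed
\end{proof}

In contrast with Theorem~\ref{t:max}, the number of pieces of $f$ cannot be bounded in terms of the size of $f^*$.

\begin{example}\label{ex:circle}
For $0<\eta\le1$, let $g_\eta$ be the truncation of $\max(q,r)$, where $q=|s|^2/2$ and $r=q+\eta(|s|^2-1)/2$. Its size is bounded independently of $\eta$. By Theorem~\ref{t:polytope} it is the conjugate of a PLQ function over a polytope, although one of its edges is a circle. Truncating $\max(s_1^2,s_2^2+1)$ similarly gives a hyperbolic edge.

Let $f$ be any PLQ function with $f^*=g_\eta$. The set $K_q$ is the unit disc, and $K_r$ contains the circle of radius $1+\eta$. By Lemma~\ref{l:contact}, the two-dimensional polyhedra on which $f=r^*$ cover that circle and miss the open unit disc. Each covers an angle of at most $2\arccos\frac1{1+\eta}$. So $f$ has at least $\pi/\arccos\frac1{1+\eta}$ polyhedra, a number asymptotic to $\pi/\sqrt{2\eta}$ as $\eta\to0$.
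\end{example}

\section{Three or more variables}\label{s:three}
We modify a maximum of quadratics on only part of the set where it is negative. The same device underlies the counterexample of~\cite{LLR}, but the obstruction here is a different one.

\begin{theorem}[Counterexample]\label{t:three}
For every $n\ge3$ there is a Lipschitz convex PQ function on $\R^n$ that is not a finite maximum of convex PLQ functions, and is not the conjugate of a PLQ function.
\end{theorem}
\begin{proof}
Put $q(s)=2|s|^2$ and
\[
\mu(s)=\max\{s_1s_2-s_3,\ s_1s_3-s_2^2,\ -s_1\},\qquad
g_0=\begin{cases}q+\mu&\text{if }s_2\le0,\\ q+\mu_+&\text{if }s_2\ge0.\end{cases}
\]
When $s_2=0$ we have $\mu=\max\{-s_3,s_1s_3,-s_1\}\ge0$, with equality only if $s_1s_3=0$. So $g_0$ is well defined and continuous.

Near every point outside $\Sigma=\{s_2=0,\ s_1s_3=0\}$, the function $g_0$ coincides with $q+\mu$ or with $q+\mu_+$. Both are maxima of convex quadratics. Thus $g_0$ is convex on every segment that avoids $\Sigma$. Such segments are dense, because $\Sigma$ is the union of two subspaces of codimension two. So $g_0$ is convex. Let $g$ be its truncation.

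Suppose $g=F^*$ with $F$ as in~\eqref{e:F}. In what follows, coordinates after the third are zero. For small $t>0$ the point $a(t)=(t,2t^2,3t^3)$ satisfies $\mu(a(t))=-t^4<0$, so it lies in $R_q$. By Lemma~\ref{l:contact}, some polyhedron $P\subset G_q$ contains $a(t_k)$ for a sequence $t_k\downarrow0$.

If an affine function $c_0+\sum_ic_is_i$ is nonnegative at all $a(t_k)$, then either $c_0>0$, or $c_0=0$ and $c_1\ge0$. Applying this to the inequalities defining $P$, we find $t\in(0,1)$ such that $b=(t,0,0)\in P$. Hence $T_bq\le g$.

Take $d=(0,-2,-t)$. For small $\tau>0$,
\[
\mu(b+\tau d)=\max\{-\tau t,\ -\tau t^2-4\tau^2,\ -t\}\le-\tau t^2 .
\]
The second coordinate of $b+\tau d$ is negative, so
\[
g(b+\tau d)-T_bq(b+\tau d)\le 2\tau^2|d|^2-\tau t^2<0
\]
for small $\tau>0$. This contradicts $T_bq\le g$. \qed
\end{proof}

\section{Conclusion and future work}\label{s:conc}
Conjugation maps the bivariate PLQ functions over polytopes onto the Lipschitz convex PQ functions. An exact conjugation algorithm for arbitrary PLQ input must therefore be able to represent every such function, with all types of conic edges. In the reverse direction, $O(N^2)$ overlapping quadratic terms always suffice and are sometimes needed, whereas the number of nonoverlapping pieces depends on the coefficients.

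Two questions remain. The first is to compute a PLQ function with a given conjugate and nearly the fewest pieces; Example~\ref{ex:circle} shows that the gaps between the sets $K_q$ must play a role. The second is to characterize the conjugates in three variables, where Theorem~\ref{t:three} shows that a local condition is needed in addition to conditions at infinity.

\begin{thebibliography}{99}
\bibitem{BCKO} de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer (2008)
\bibitem{CCHP} Cui, Y., Chang, T.H., Hong, M., Pang, J.S.: A study of piecewise linear-quadratic programs. arXiv:1709.05758
\bibitem{GL} Gardiner, B., Lucet, Y.: Computing the conjugate of convex piecewise linear-quadratic bivariate functions. Math. Program. \textbf{139}, 161--184 (2013)
\bibitem{GKKK} G\"o\ss, A., Krause, J., Kuchlbauer, M., Kuen, T.: On convex envelopes of bilinear terms over polygonal domains. arXiv:2610.39826 (2026)
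\bibitem{HL} Haque, T., Lucet, Y.: A linear-time algorithm to compute the conjugate of convex piecewise linear-quadratic bivariate functions. Comput. Optim. Appl. \textbf{70} (2018)
\bibitem{HGL} Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. IEEE Trans. Automat. Control \textbf{60} (2015)
\bibitem{Hof} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952)
\bibitem{KaL} Karmarkar, T., Lucet, Y.: Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time. arXiv:2609.19343 (2026)
\bibitem{KuL} Kumar, D., Lucet, Y.: Towards the biconjugate of bivariate piecewise quadratic functions. In: Optimization of Complex Systems: Theory, Models, Algorithms and Applications. Springer. arXiv:2105.10607
\bibitem{LLR} Lai, Z., Lim, L.H., Ren, J.: Pierce--Birkhoff conjecture is false. arXiv:2609.10420 (2026)
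\bibitem{Loc} Locatelli, M.: Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes. J. Global Optim. \textbf{66} (2016)
\bibitem{LBT} Lucet, Y., Bauschke, H.H., Trienis, M.: The piecewise linear-quadratic model for computational convex analysis. Comput. Optim. Appl. \textbf{43} (2009)
\bibitem{Mahe} Mah\'e, L.: On the Pierce--Birkhoff conjecture. Rocky Mountain J. Math. \textbf{14}, 983--985 (1984)
\bibitem{RW} Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer (1998)
\bibitem{Sun} Sun, J.: On the structure of convex piecewise quadratic functions. J. Optim. Theory Appl. \textbf{72} (1992)
\end{thebibliography}
\end{document}
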